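# Short Proofs of Regret Optimality for Rental Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit online caching with a cache that must be rented slot by slot. Prakash, Karamchandani and Moharir showed that their policy, Rent then Follow the Perturbed Leader (R-FTPL), has order-optimal regret under both adversarial and stochastic requests. We give a short, self-contained proof of every part of their two theorems, with bounds that are at least as strong. The adversarial guarantee follows from one telescoping sum and the overlap of two Gaussian densities. All the stochastic guarantees follow from one tail estimate, and one request distribution gives the lower bound at every rent cost. The only results we quote are Hoeffding's lemma and the central limit theorem.**

## I. Introduction

A content provider that rents storage at the network edge pays for it whether or not the stored files are requested. It must therefore learn both which files are popular and whether they are popular enough to cover the rent. Its performance is measured by regret, the utility lost relative to the best fixed decision.

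This problem was posed by Prakash, Karamchandani and Moharir [1]. They analyzed two policies: R-LFU, which acts on request counts, and R-FTPL, which first adds Gaussian noise to the counts. Their main result is that R-FTPL has $O(\sqrt T)$ regret over $T$ adversarial requests, that no policy does better in order, and that its regret is bounded under i.i.d. requests.

The proof in [1] has twelve lemmas and draws on several earlier analyses. These supply a balls-into-bins estimate [2], a lower bound on a mean absolute deviation [3], a lower bound for LFU [4], and a regret decomposition through a smoothed potential and its Hessian [5]–[7]. The conclusion of bounded regret also uses the stochastic analysis of a free cache [8]. We replace all of this with three short lemmas.

### A. Our Contributions

- For the adversarial upper bound, we observe that a request together with its rent payment translates the Gaussian score vector by a distance of $\sqrt{1+P^2}$, where $P$ is the rent. The renting decision then needs no separate treatment, and no derivatives are taken.
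- For the lower bound, a pigeonhole argument merges the two rent regimes of [1]. The result holds whenever the library is larger than the cache.
- For stochastic requests, we treat the sampling error and the perturbation as a single sub-Gaussian error. One lemma then covers both policies in both rent regimes, and gives bounded regret without [8]. It also reduces a factor $\binom LC$ in [1] to $1+\log\binom LC$, where $L$ and $C$ are the library and cache sizes.

### B. Related Work

We know of no proof of these theorems other than the one in [1]. Our tools are classical, and the contribution is the short route through them.

Comparing the perturbed leader with a leader that sees one request ahead, and bounding the difference by the overlap of two noise distributions, is the method of Kalai and Vempala [9]. Hutter and Poland [10] developed it for time-varying learning rates. It is applied to free caches with uniform noise in [11], and the look-ahead comparison is used with Gaussian noise of fixed variance in [12, Theorem 14.2]. Our proof of Theorem 1(c) adapts this method. The Gaussian analyses in [1], [2], [5], [6] and the recent work [13] instead use the Hessian method of [7].

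Lower bounds from random request sequences are standard [14], and our distribution combines the two used in [1]. Starting a union bound only once it becomes nontrivial is also a known device [8], [15].

## II. System Setup

We use the model of [1], with lighter notation. The library has $L\ge2$ files, the cache holds $C$ of them with $1\le C\le L$, and the rent per slot is $P\in[0,1)$. Norms are Euclidean and logarithms are natural.

### A. Cache Configuration

An *action* is a vector in $\mathbb R^{L+1}$. The vector $0$ means that the cache is not rented. The vector $(\mathbf 1_S,1)$ means that it is rented and stores the set $S$. The set of actions is

$$\mathcal Y=\{0\}\cup\{(\mathbf 1_S,1):|S|=C\},\qquad |\mathcal Y|=K+1,\qquad K=\binom LC .$$

As in the policies and proofs of [1], a rented cache is filled to capacity.

### B. File Requests, Reward and Rent Cost

In slot $t$, a policy chooses $y_t\in\mathcal Y$ using past requests and its own randomness. A file $f_t$ is then requested. Adversarial requests form an arbitrary sequence fixed in advance. Stochastic requests are i.i.d. with probabilities $\mu_1\ge\dots\ge\mu_L$.

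Let $x_t=(\mathbf 1_{\{f_t\}},-P)$ and $X_t=\sum_{s<t}x_s$. A hit earns one unit, so the net utility in slot $t$ is $\langle y_t,x_t\rangle$. For every action $y$,

$$\|y\|^2\le C+1,\qquad \|x_t\|^2=1+P^2,\qquad \langle y,x_t\rangle\in[-P,1-P]. \tag{1}$$

### C. Performance Metric

Let $F(z)=\max_{y\in\mathcal Y}\langle y,z\rangle$. The adversarial regret of a policy $\pi$ is

$$\mathcal R_A^\pi(T)=\max_{f_1,\dots,f_T}\Big(F(X_{T+1})-\sum_{t=1}^T\mathbb E\langle y_t,x_t\rangle\Big).$$

For stochastic requests, let $\nu=\mathbb Ex_t=(\mu,-P)$, and fix an action $y^*$ that maximizes $\langle y,\nu\rangle$. The *gap* of an action $y$ is $g(y)=\langle y^*-y,\nu\rangle$, which lies in $[0,1]$ by (1). The stochastic regret is

$$\mathcal R_S^\pi(T)=\sum_{t=1}^T\mathbb E\,g(y_t).$$

## III. Policies

Fix $\alpha\ge0$ and set $\eta_t=\alpha\sqrt{t/(C+1)}$. Draw a standard Gaussian vector $\gamma\in\mathbb R^{L+1}$ independently of the requests. Its last coordinate perturbs the rent. Both policies of [1] play

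$$y_t\in\arg\max_{y\in\mathcal Y}\ \langle y,X_t+\eta_t\gamma\rangle. \tag{2}$$

This is **R-LFU** when $\alpha=0$ and **R-FTPL** when $\alpha>0$. Ties may be broken by any online rule. For $\alpha>0$ they have probability zero.

Whenever (2) rents, it stores the $C$ files with the largest entries of $X_t+\eta_t\gamma$. Storing these same files in every slot gives the classical policy LFU ($\alpha=0$) or FTPL ($\alpha>0$). We write $R_S^{\rm free}(T)$ for the stochastic regret of that policy with a free cache. In [1] it is denoted $R_S^{\rm LFU}(T)$ or $R_S^{\rm FTPL}(T)$. It is at most the regret of (2) at $P=0$, since declining a free cache can only lose hits.

## IV. Main Results

We state the results and compare each with its counterpart in [1]. The proofs are in Section V.

### A. Adversarial Requests

**Theorem 1.** *The following hold for adversarial requests.*

*(a) Let $L>C$, $M=\min\{L,2C\}$ and $p=\max\{P,C/M\}$. For all sufficiently large $T$, every policy $\pi$ satisfies*

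$$\mathcal R_A^\pi(T)\ge\tfrac17\sqrt{p(1-p)T}.$$

*(b) R-LFU has regret at most $T$. If $L>C$ and $P\le \frac C{C+1}$, then*

$$\mathcal R_A^{\text{R-LFU}}(T)\ge\frac1{C+1}\Big\lfloor\frac T{C+1}\Big\rfloor .$$

*(c) For every $\alpha>0$,*

$$\mathcal R_A^{\text{R-FTPL}}(T)\le\alpha\sqrt{2T\log(K+1)}+\frac{\sqrt{1+P^2}}{\alpha\sqrt\pi}\sqrt{2T(C+1)}.$$

Part (a) gives the $\Omega(\sqrt T)$ bound of [1, Theorem 1(a)], because $\frac12\le p<1$. That result assumes $L\ge2C$.

Part (b) contains both the $O(T)$ bound stated in [1, Theorem 1(b)] and the linear lower bound addressed by its proof.

Part (c) implies the bound of [1, Theorem 1(c)],

$$\alpha(1+\sqrt T)\sqrt{2(C+1)\log L}+\frac{(1+P)^2}{\alpha\sqrt\pi}\sqrt{2T(C+1)},$$

because $K+1\le L^{C+1}$ and $\sqrt{1+P^2}\le(1+P)^2$.

### B. Stochastic Requests

**Theorem 2.** *Let the requests be i.i.d. Set $m=\sum_{i=1}^C\mu_i$, $\Delta'=|m-P|$ and $B=2+4\alpha^2$. For every $\alpha\ge0$, the regret of policy (2) satisfies the following.*

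*(i) If $P<m$, then*

$$\mathcal R_S(T)\le R_S^{\rm free}(T)+\frac B{\Delta'}.$$

*(ii) If $P>m$, then*

$$\mathcal R_S(T)\le P\,(1+\log K)\,\frac B{\Delta'^2}.$$

*(iii) For any $P$, let $\Delta$ be the smallest positive gap of an action. (If there is none, the regret is zero.) Then*

$$\mathcal R_S(T)\le\big(1+\log(K+1)\big)\frac{4B}{\Delta^2}.$$

Parts (i) and (ii) imply all four bounds of [1, Theorem 2]. Those bounds have $2+8\alpha^2$ in place of $B$ and $K$ in place of $1+\log K$, with $\alpha=0$ for R-LFU.

Part (iii) shows that both policies have bounded regret for every $\mu$, even when $P=m$ or $\mu_C=\mu_{C+1}$. Together with Theorem 1, it shows that R-FTPL is order-optimal in $T$ under both request models.

## V. Proofs

Call a random variable $Z$ *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2v/2}$ for all real $\lambda$. A centered Gaussian of variance at most $v$ has this property, and the parameters $v$ add over independent sums. We quote two textbook results.

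- *Hoeffding's lemma* [16]: a centered random variable with values in an interval of length one is $\frac14$-sub-Gaussian.
- *Central limit theorem*: if $N\sim\mathrm{Bin}(T,p)$ with $p\in(0,1)$ fixed, then $(N-pT)/\sqrt{p(1-p)T}$ converges in law to a standard Gaussian as $T\to\infty$.

In both lower bounds we draw the request sequence at random and use the fact that the worst-case regret is at least the average regret.

### A. Proof of Theorem 1(a)

*Proof.* Draw the requests independently. Give each of the files $1,\dots,C$ probability $p/C$, and each of the files $C+1,\dots,M$ probability $(1-p)/(M-C)$. Since $p\ge C/M$, no file has probability above $p/C$. Since also $p\ge P$, every action, including $0$, has mean utility at most $p-P$. As $y_t$ is independent of $x_t$, every policy earns at most $(p-P)T$ in expectation.

Let $N\sim\mathrm{Bin}(T,p)$ count the requests for files $1,\dots,C$. In hindsight, one can decline to rent, store the $C$ most requested files, or store files $1,\dots,C$. Only $M$ files are ever requested, so the second choice gets at least $CT/M$ hits. Hence

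$$F(X_{T+1})\ge\max\{PT,\ CT/M,\ N\}-PT=(p-P)T+(N-pT)^+ .$$

With $\sigma=\sqrt{p(1-p)T}$, it follows that

$$\mathcal R_A^\pi(T)\ge\mathbb E(N-pT)^+\ge\sigma\,\mathbb P(N-pT\ge\sigma).$$

By the central limit theorem, the last probability tends to $0.158\ldots>1/7$. ∎

### B. Proof of Theorem 1(b)

*Proof.* The upper bound follows from (1). For the lower bound, divide time into blocks of $C+1$ slots. In each block, request files $1,\dots,C+1$ in a fresh uniformly random order. In any leftover slots, request file 1.

Call $1-P-\langle y_t,x_t\rangle\ge0$ the *shortfall* in slot $t$. Always storing files $1,\dots,C$ incurs a shortfall of 1 per block and none in the leftover slots. For R-LFU, consider two slots of each block.

- In the first slot, the request is uniform on $C+1$ files and independent of the past. The expected utility is at most $\max\{0,\frac C{C+1}-P\}=\frac C{C+1}-P$, so the expected shortfall is at least $\frac1{C+1}$.
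- In the last slot, the $C$ files already seen in the block have strictly the largest counts. They account for more than a fraction $\frac C{C+1}\ge P$ of all past requests. So R-LFU rents, stores them and misses, and the shortfall is 1.

The expected regret is therefore at least $\frac1{C+1}$ per block. ∎

### C. Proof of Theorem 1(c)

We need two standard estimates, which we prove for completeness.

**Lemma 1.** *Let $Z$ be the maximum of $k$ random variables, each $v$-sub-Gaussian with $v>0$. Then $\mathbb EZ\le\sqrt{2v\log k}$, and $\mathbb P(Z\ge u)\le ke^{-u^2/(2v)}$ for $u>0$.*

*Proof.* Bounding a maximum by a sum gives $\mathbb Ee^{\lambda Z}\le ke^{\lambda^2v/2}$ for $\lambda>0$. Jensen's inequality yields $\mathbb EZ\le(\log k)/\lambda+\lambda v/2$, and Markov's inequality yields $\mathbb P(Z\ge u)\le ke^{\lambda^2v/2-\lambda u}$. Minimize each bound over $\lambda$. ∎

**Lemma 2.** *If a measurable function $h$ on $\mathbb R^{L+1}$ takes values in an interval of length one, then for every vector $w$,*

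$$\mathbb Eh(\gamma+w)-\mathbb Eh(\gamma)\le\|w\|/\sqrt{2\pi}.$$

*Proof.* After adding a constant, $0\le h\le1$. The difference is largest when $h$ is the indicator of the set where the density of $\gamma+w$ exceeds that of $\gamma$. This set is the half-space $\{z:\langle z,w\rangle>\|w\|^2/2\}$. For this $h$, the difference equals $\mathbb P(|\gamma_1|\le\|w\|/2)\le\|w\|/\sqrt{2\pi}$. ∎

*Proof of Theorem 1(c).* Fix the requests. Let $a(z)$ be the first action, in some fixed order, that attains $F(z)$. Put $z_t=X_{t+1}+\eta_t\gamma$, so that $z_0=0$. Take the inner product of

$$z_t=z_{t-1}+x_t+(\eta_t-\eta_{t-1})\gamma$$

with $a(z_t)$. Since $\eta_t\ge\eta_{t-1}$, this gives

$$F(z_t)\le F(z_{t-1})+\langle a(z_t),x_t\rangle+(\eta_t-\eta_{t-1})F(\gamma). \tag{3}$$

The function $h(z)=\langle a(X_t+\eta_tz),x_t\rangle$ takes values in $[-P,1-P]$. Almost surely $h(\gamma)=\langle y_t,x_t\rangle$, while $h(\gamma+x_t/\eta_t)=\langle a(z_t),x_t\rangle$. By Lemma 2 and (1),

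$$\mathbb E\langle a(z_t),x_t\rangle\le\mathbb E\langle y_t,x_t\rangle+\frac{\sqrt{1+P^2}}{\eta_t\sqrt{2\pi}}. \tag{4}$$

Sum (3) over $t$, take expectations and insert (4). Since $\mathbb EF(z_T)\ge\mathbb E\langle a(X_{T+1}),z_T\rangle=F(X_{T+1})$, we obtain

$$F(X_{T+1})-\sum_{t=1}^T\mathbb E\langle y_t,x_t\rangle\le\eta_T\,\mathbb EF(\gamma)+\frac{\sqrt{1+P^2}}{\sqrt{2\pi}}\sum_{t=1}^T\frac1{\eta_t}.$$

By Lemma 1 and (1), $\mathbb EF(\gamma)\le\sqrt{2(C+1)\log(K+1)}$. Also $\sum_{t\le T}1/\eta_t\le2\sqrt{T(C+1)}/\alpha$. Substituting these two bounds proves the claim. ∎

### D. Proof of Theorem 2

Let

$$\xi_t=X_t+\eta_t\gamma-(t-1)\nu$$

be the total error in the scores, from sampling and perturbation together.

**Lemma 3.** *Let $0<\delta\le1$. Let $W$ be a set of $k\ge1$ vectors, each an action or the negative of an action. Then*

$$\sum_{t\ge1}\mathbb P\Big(\max_{w\in W}\langle w,\xi_t\rangle\ge(t-1)\delta\Big)\le(1+\log k)\frac B{\delta^2}.$$

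*Proof.* The term $t=1$ is at most 1. For $n=t-1\ge1$, write

$$\langle w,\xi_t\rangle=\sum_{s=1}^n\langle w,x_s-\nu\rangle+\eta_t\langle w,\gamma\rangle .$$

The summands are independent and centered. By (1), each of the first $n$ lies in an interval of length one, and the last is Gaussian with variance at most $\alpha^2t\le2\alpha^2n$. So $\langle w,\xi_t\rangle$ is $n(\frac14+2\alpha^2)$-sub-Gaussian.

By Lemma 1, the $t$-th probability is at most $\min\{1,ke^{-n/\tau}\}$, where $\tau=(\frac12+4\alpha^2)/\delta^2$. This bound is nonincreasing in $n$, so the whole sum is at most

$$1+\int_0^\infty\min\{1,ke^{-s/\tau}\}\,ds=1+\tau(1+\log k)\le(1+\tau)(1+\log k).$$

Finally, $1+\tau\le B/\delta^2$ because $\delta\le1$. ∎

*Proof of Theorem 2.* By (2), the action $y_t$ scores at least as much as $y^*$. Equivalently,

$$\langle y_t,\xi_t\rangle+\langle -y^*,\xi_t\rangle\ge(t-1)\,g(y_t). \tag{5}$$

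Each part follows from (5) and a choice of $W$ in Lemma 3.

*(i)* Here $y^*$ rents and $g(0)=\Delta'$. If $y_t=0$, then (5) reads $\langle-y^*,\xi_t\rangle\ge(t-1)\Delta'$. Taking $W=\{-y^*\}$ and $\delta=\Delta'$, the expected number of such slots is at most $B/\Delta'^2$. They contribute at most $B/\Delta'$ to the regret.

If $y_t\ne0$, the rent cancels in $g(y_t)$, which therefore equals the gap of the free-cache policy in that slot. The gaps of that policy are nonnegative in every slot, so the rented slots contribute at most $R_S^{\rm free}(T)$.

*(ii)* Here $y^*=0$, and every nonzero action has gap in $[\Delta',P]$. If $y_t\ne0$, then (5) gives $\langle y_t,\xi_t\rangle\ge(t-1)\Delta'$. Taking $W=\mathcal Y\setminus\{0\}$ and $\delta=\Delta'$, the expected number of such slots is at most $(1+\log K)B/\Delta'^2$. Each contributes at most $P$.

*(iii)* If $g(y_t)>0$, one of the two terms on the left of (5) is at least $(t-1)\Delta/2$. Take $W=(\mathcal Y\setminus\{y^*\})\cup\{-y^*\}$ and $\delta=\Delta/2$. The expected number of such slots is at most $(1+\log(K+1))\,4B/\Delta^2$. Each contributes at most 1. ∎
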